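# A Short Proof of the Algorithmic-Information Hierarchy in the Wiener Algebra

Claude

*Autonomous unpublished manuscript*

*Abstract*— Böck, Boche, and Fitzek showed that the digital representations of periodic functions form a strict hierarchy of *algorithmic information*, indexed by a non-negative rational order of smoothness. We give a short and complete proof, under the usual convention that a program need only behave correctly on valid representations. A one-line estimate turns a bound at one order into an explicit modulus of convergence at each lower order. This estimate yields both the positive and the negative part of the theorem, with no limit construction and no theory of effective Banach spaces. A parallel argument treats the $\ell^p$-spaces for rational $p\geq1$. As a supplement, we derive the arithmetical classification of finite degrees of smoothness and decay from the root test. There, the original statements need two corrections: the classes $\Sigma_2$ and $\Pi_2$ must be exchanged, and a prescribed degree of decay must be at least one.

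## I. INTRODUCTION

A *digital twin* describes a physical object in a form that a computer can process. Two descriptions can determine the same object and still differ in what an algorithm is able to verify from them. Boche, Böck, Mönich, and Fitzek exhibited this effect for bandlimited signals [2]. Böck, Boche, and Fitzek [1] then found an entire scale of such descriptions in the *Wiener algebra*. A description of order $\omega$ supplies the Fourier coefficients of a function and a bound on their tails, weighted by $k^\omega$. Their main result [1, Theorem 1] says that the available information increases strictly with the rational parameter $\omega\geq0$.

The proof sketched in [1], which is the only earlier proof we know of, consists of two separate arguments. The positive part combines a tail estimate with an unbounded search. The negative part builds a double sequence by recursion along an enumeration of a non-recursive set. It then establishes a Cauchy estimate, invokes the effective completeness of the space (stated there without proof), and identifies the limits.

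Our observation is that the first argument already does the work of the second. A bound on the weighted coefficient sum gives a modulus at each lower order in closed form, and this modulus depends on the function only through the bound. Hence, *every* sequence with uniformly computable coefficients that is bounded at order $\omega$ is computable at each order $\tau<\omega$. One may therefore write the halting problem directly into the coefficients. The double sequence, the Cauchy estimate, effective completeness, and the search for a modulus all disappear.

The ingredients have clear precedents. The tail estimate occurs in [1], and our test functions are single Fourier modes of the same kind as the limits obtained there. Hiding an enumeration in small, rapidly varying functions goes back to Myhill [3] and was developed systematically by Pour-El and Richards [4]. The latter also use a bound on a second derivative to compute a first one [4, Ch. 1]. Indexing a perturbation by a halting time is folklore. Our contribution is the shorter deduction, and we use no result of [1].

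Sections II and III fix the definitions. Section IV proves the main theorem, and Section V proves its counterpart for sequences. Each of these two sections ends with a supplementary classification result, on which the hierarchy theorems do not depend. Theorems are numbered as in [1].

*A. Notation and Conventions*

We have $0\in\mathbb N$. The domain of a partial function $g$ is $D(g)$. On $[0,2\pi)$, we write $\cos_k(t):=\cos(kt)$ and $\sin_k(t):=\sin(kt)$. The indicator function of a set $\mathcal A$ is $\mathbb 1_{\mathcal A}$.

## II. MOTIVATION: COMPARING REPRESENTATIONS

A *numbering* of a countable set $\mathbb B_\mu$ is a partial surjection $\mathsf N$ from $\mathbb N$ onto $\mathbb B_\mu$. If $\mathsf N(m)=f$, then $m$ is a *realizer* of $f$.

A safety check should halt exactly on those objects that have a given property $\mathcal P\subseteq\mathbb B_\mu$. In [1], such a check is called a *prediction algorithm*. An *implementation* of $\mathcal P$ with respect to $\mathsf N$ is a $\mu$-recursive function $g$ such that

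$$m\in D(g)\iff \mathsf N(m)\in\mathcal P\qquad\text{for all } m\in D(\mathsf N).\tag{1}$$

As usual, nothing is required on inputs that are not realizers. Remark 1 explains why the definition in [1] has to be read in this way.

For two numberings of the same set, we write

- $\mathsf N\preceq_\mu\mathsf N'$ if each property with an implementation for $\mathsf N$ has one for $\mathsf N'$;
- $\mathsf N\preceq_{\mathrm T}\mathsf N'$ if some $\mu$-recursive function converts each $\mathsf N'$-realizer into an $\mathsf N$-realizer of the same object.

The symbols $\prec_\mu$ and $\prec_{\mathrm T}$ mean that the relation holds and its converse fails. Composing an implementation with a conversion shows that

$$\mathsf N\preceq_{\mathrm T}\mathsf N'\ \Rightarrow\ \mathsf N\preceq_\mu\mathsf N'.\tag{2}$$

## III. BACKGROUND: COMPUTABLE NUMBERS AND HALTING

For the basic notions of this section, see [4], [5].

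**Definition 1** ($\mathbb R_\mu$, $\Sigma_2$, $\Pi_2$)**.** *A real sequence $(x_n)_{n\in\mathbb N}$ is* $\mathbb R_\mu$-computable *if some recursive double sequence $(r_{n,k})$ of rationals satisfies $|x_n-r_{n,k}|<2^{-k}$ for all $n,k$. It is* $\Sigma_2$-computable *if instead $x_n=\liminf_k r_{n,k}$ for all $n$, and* $\Pi_2$-computable *if $x_n=\limsup_k r_{n,k}$ for all $n$.*

Given approximations with $|x-r_k|<2^{-k}$ and a rational $q$, we can *semi-decide* whether $x<q$: a search for $k$ with $r_k+2^{-k}<q$ succeeds exactly in that case.

Fix a standard list of Turing machines, and count steps from one. Let $H(n,k):=1$ if machine $n$, on input $n$, halts at exactly step $k$, and let $H(n,k):=0$ otherwise. The function $H$ is total and recursive, and

$$\sum_{k\geq1}H(n,k)=\mathbb 1_{\mathcal K}(n),\tag{3}$$

where $\mathcal K$ is the set of all $n$ for which machine $n$ halts on input $n$. No $\mu$-recursive function has domain $\mathbb N\setminus\mathcal K$. Indeed, if machine $e$ computed one, we would have $e\in\mathcal K\iff e\notin\mathcal K$.

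## IV. THE HIERARCHY OF PERIODIC FUNCTIONS

The real Wiener algebra consists of the functions

$$f=x_0+\sum_{k\geq1}\big(x_{2k}\cos_k+x_{2k-1}\sin_k\big)$$

with absolutely summable real coefficients. For $\omega\in\mathbb Q_{\geq0}$ and integers $k,N\geq1$, put

$$y_k(f):=\sqrt{x_{2k}^2+x_{2k-1}^2},\qquad T_\omega(f,N):=\sum_{k\geq N}k^\omega y_k(f)\in[0,\infty].$$

The tail $T_\omega(f,N)$ is non-decreasing in $\omega$. The next two definitions express those of [1] in this notation.

**Definition 2** ($\mathbb A^\omega_\mu$)**.** *An* $\omega$-modulus *of $f$ is a total recursive function $\nu:\mathbb N\to\mathbb N\setminus\{0\}$ with*

$$T_\omega(f,\nu(M))<2^{-M}\qquad\text{for all }M\in\mathbb N.$$

*The set $\mathbb A^\omega_\mu$ consists of all $f$ that have an $\mathbb R_\mu$-computable coefficient sequence and an $\omega$-modulus. We write $\mathsf N_{\mathbb A,\omega}(m)=f$ if $m$ codes a pair of programs, one for the coefficients of $f$ and one for an $\omega$-modulus. A sequence $(f_n)_{n\in\mathbb N}$ is* $\mathbb A^\omega_\mu$-computable *if coefficients and $\omega$-moduli can be computed uniformly in $n$.*

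We use the same standard coding of pairs of programs for every $\omega$. By the $s$-$m$-$n$ theorem, a sequence is computable exactly if a realizer of $f_n$ can be computed from $n$. For $\tau<\omega$, let $\mathsf N_{\mathbb A,\tau|\omega}$ be the restriction of $\mathsf N_{\mathbb A,\tau}$ to realizers of elements of $\mathbb A^\omega_\mu$.

**Definition 3** ($\|\cdot\|^\sim_\omega$, $\Omega$)**.** *The norm on $\mathbb A^\omega_\mu$ and the* fractional degree of smoothness *are*

$$\|f\|^\sim_\omega:=\max\big\{|x_0|+T_0(f,1),\ T_\omega(f,1)\big\},$$

$$\Omega(f):=\sup\{\omega\in\mathbb Q_{\geq0}\mid T_\omega(f,1)<\infty\}.$$

The number $\|f\|^\sim_\omega$ is computable from any $\mathsf N_{\mathbb A,\omega}$-realizer of $f$. Indeed, dropping the terms with $k\geq\nu(M)$ leaves two finite sums and changes their maximum by less than $2^{-M}$.

**Lemma 1.** *Let $\alpha\in\mathbb Q_{\geq0}$, and let $r,C$ be positive integers. Then $\nu(M):=(2^MC)^r$ is an $\alpha$-modulus of every $f$ with $T_{\alpha+1/r}(f,1)<C$.*

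*Proof.* For $k\geq\nu(M)$, we have $k^{1/r}\geq2^MC$. Hence

$$T_\alpha(f,\nu(M))\leq\frac{T_{\alpha+1/r}(f,1)}{2^MC}<2^{-M}.\qquad\square$$

**Theorem 1** ([1, Theorem 1])**.** *Let $\tau,\omega,q$ be rational with $0\leq\tau<\omega$ and $0<q<1$.*

1) *If $f\in\mathbb A^\tau_\mu$ and $\omega<\Omega(f)$, then $f\in\mathbb A^\omega_\mu$.*
2) *If $\mathsf N_{\mathbb A,\omega}(m)=f$, then $\mathsf N_{\mathbb A,\tau}(m)=f$.*
3) *There is an $\mathbb A^\tau_\mu$-computable sequence $(f_n)_{n\in\mathbb N}\subset\mathbb A^\omega_\mu$ for which $\{n\mid\|f_n\|^\sim_\omega<q\}$ is not the domain of a $\mu$-recursive function. The sequence of norms $(\|f_n\|^\sim_\omega)_{n\in\mathbb N}$ is not $\mathbb R_\mu$-computable, and $(f_n)_{n\in\mathbb N}$ is not $\mathbb A^\omega_\mu$-computable.*

*Moreover, $\mathsf N_{\mathbb A,\tau|\omega}\prec_{\mathrm T}\mathsf N_{\mathbb A,\omega}$ and, with implementations as in (1), $\mathsf N_{\mathbb A,\tau|\omega}\prec_\mu\mathsf N_{\mathbb A,\omega}$.*

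*Proof (Theorem 1).*

*Statement 1.* Since $\omega<\Omega(f)$, there are positive integers $r,C$ with $T_{\omega+1/r}(f,1)<C$. Lemma 1 provides an $\omega$-modulus, and the coefficients are computable by assumption.

*Statement 2.* Since $T_\tau\leq T_\omega$, every $\omega$-modulus is a $\tau$-modulus.

*Statement 3.* Define

$$f_n:=\sum_{k\geq1}H(n,k)\,k^{-\omega}\cos_k.$$

The coefficients are computable uniformly in $n$. At most one of them is non-zero, so each $f_n$ has a constant $\omega$-modulus and lies in $\mathbb A^\omega_\mu$. By (3),

$$\|f_n\|^\sim_\omega=T_\omega(f_n,1)=\mathbb 1_{\mathcal K}(n)<2.$$

Choose a positive integer $r$ with $\tau+1/r\leq\omega$. Lemma 1 with $C=2$ gives one $\tau$-modulus for all $f_n$, so the sequence is $\mathbb A^\tau_\mu$-computable. On the other hand,

$$\{n\mid\|f_n\|^\sim_\omega<q\}=\mathbb N\setminus\mathcal K\tag{4}$$

is not the domain of a $\mu$-recursive function. If the sequence of norms were computable, we could semi-decide membership in (4). So it is not computable. As norms can be computed from $\mathsf N_{\mathbb A,\omega}$-realizers, $(f_n)_{n\in\mathbb N}$ is not $\mathbb A^\omega_\mu$-computable either.

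*Strict ordering.* By Statement 2, both numberings are onto $\mathbb A^\omega_\mu$, and the identity shows $\mathsf N_{\mathbb A,\tau|\omega}\preceq_{\mathrm T}\mathsf N_{\mathbb A,\omega}$. The property "$\|f\|^\sim_\omega<q$" has an implementation for $\mathsf N_{\mathbb A,\omega}$: compute the norm and semi-decide the inequality. It has none for $\mathsf N_{\mathbb A,\tau|\omega}$, since running one on a realizer of $f_n$ computed from $n$ would give a $\mu$-recursive function with domain (4). Thus $\mathsf N_{\mathbb A,\omega}\not\preceq_\mu\mathsf N_{\mathbb A,\tau|\omega}$. Both strict relations now follow from (2). $\square$

This completes the proof of the main theorem. It also shows where the information is lost. For functions with uniformly computable coefficients, a common bound at order $\omega$ gives moduli at all smaller orders, but in general not at $\omega$ itself.

*Remark 1.* Taken literally, the formula for implementations in [1, Section II] also requires $g$ to diverge on every non-realizer. For the numberings above, only the empty property would then have an implementation. To see this, suppose $m\in D(g)$. Obtain $m_n$ by changing the modulus program in $m$ so that it diverges on input $M$ if machine $n$ halts on $n$ within $M$ steps. If $n\notin\mathcal K$, then $m_n$ realizes the same function as $m$. If $n\in\mathcal K$, then $m_n$ is not a realizer. So $n\mapsto g(m_n)$ has domain $\mathbb N\setminus\mathcal K$, which is impossible. The assertion about $\prec_\mu$ would therefore be false under the literal reading. All other assertions of Theorem 1 are independent of this convention.

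We turn to the supplementary classification of $\Omega$. The model is Zheng and Weihrauch's treatment of the radius of convergence of a computable power series [6]; see [7] for related results on bandwidth. We use the *root test* in the following form. For positive numbers $b_k$, the series $\sum_{k\geq1}b_k2^{ks}$ converges if $s<L$ and diverges if $s>L$, where

$$L=\liminf_{k\to\infty}\frac{-\log_2b_k}{k}.\tag{5}$$

**Theorem 2** ([1, Theorem 2], with $\Sigma_2$ in place of $\Pi_2$)**.**

1) *If $(f_n)_{n\in\mathbb N}$ is $\mathbb A^0_\mu$-computable and every $\Omega(f_n)$ is finite, then $(\Omega(f_n))_{n\in\mathbb N}$ is $\Sigma_2$-computable.*
2) *If $(x_n)_{n\in\mathbb N}$ is $\Sigma_2$-computable and $\tau>0$ is rational, then some $\mathbb A^0_\mu$-computable sequence satisfies $\Omega(f_n)=\max\{\tau,x_n\}$ for all $n$.*

*Proof (Theorem 2).*

*Statement 1.* The numbers

$$b_{n,k}:=2^{-k^2}+\sum_{2^k\leq l<2^{k+1}}y_l(f_n)$$

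are positive and uniformly computable. In the $k$th block, $2^{k\omega}\leq l^\omega\leq2^\omega2^{k\omega}$. Hence, for $\omega\geq0$, the sum $T_\omega(f_n,1)$ is finite exactly if $\sum_kb_{n,k}2^{k\omega}$ is. Both are finite for $\omega=0$, so (5) gives

$$\Omega(f_n)=\liminf_{k\to\infty}\frac{-\log_2b_{n,k}}{k}.$$

Replacing the $k$th term by a computed rational approximation within $2^{-k}$ does not change the lower limit.

*Statement 2.* Write $x_n=\liminf_kr_{n,k}$ as in Definition 1, and put $s_{n,k}:=\max\{\tau,r_{n,k}\}$. Consider the Weierstrass-type series

$$f_n:=\sum_{k\geq1}2^{-ks_{n,k}}\cos_{2^k}.$$

Its coefficients are uniformly computable. For an integer $r>1/\tau$, we have $T_{1/r}(f_n,1)\leq\sum_k2^{-k(\tau-1/r)}$, a finite bound independent of $n$. By Lemma 1, the sequence is $\mathbb A^0_\mu$-computable. By (5), $\Omega(f_n)=\liminf_ks_{n,k}=\max\{\tau,x_n\}$. $\square$

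*Remark 2.* Our convention for $\Sigma_2$ and $\Pi_2$ is that of [1, Definition 1]. The label $\Pi_2$ in [1, Theorem 2] appears to be a slip, since the sketch given there also works with lower limits. The change is necessary. The classes of $\Sigma_2$- and $\Pi_2$-computable reals are different [6]. They are exchanged by $x\mapsto-x$ and are invariant under integer shifts, so each contains a number greater than one that is not in the other. By Statement 2, $\Omega$ thus attains a value outside $\Pi_2$.

## V. THE HIERARCHY OF VANISHING SEQUENCES

For $f:\mathbb N\to\mathbb C$ tending to zero and $p\in\mathbb Q_{\geq1}$, put

$$S_p(f,N):=\sum_{k\geq N}|f(k)|^p,\qquad\|f\|_p:=S_p(f,0)^{1/p}.$$

**Definition 4** ($\ell^p_\mu$, $\Psi$)**.** *A total recursive function $\nu:\mathbb N\to\mathbb N\setminus\{0\}$ is a* $p$-modulus *of $f$ if $S_p(f,\nu(M))<2^{-M}$ for all $M$. It is an* $\infty$-modulus *if $|f(k)|\leq2^{-M}$ whenever $k\geq\nu(M)$. The sets $\ell^p_\mu$, the numberings $\mathsf N_{\ell,p}$, and $\ell^p_\mu$-computable sequences (including $p=\infty$) are defined as in Definition 2, with the real and imaginary parts of the entries as coefficients. The* fractional degree of decay *is*

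$$\Psi(f):=\inf\{p\in\mathbb Q_{\geq1}\mid S_p(f,0)<\infty\}.$$

For $\tau>\omega$, let $\mathsf N_{\ell,\tau|\omega}$ be the restriction of $\mathsf N_{\ell,\tau}$ to realizers of elements of $\ell^\omega_\mu$. Truncating the sum shows that $\|f\|_p^p$, and hence $\|f\|_p$, is computable from an $\mathsf N_{\ell,p}$-realizer. The role of Lemma 1 is taken by the termwise estimate

$$S_\beta(f,N)\leq\Big(\sup_{k\geq N}|f(k)|\Big)^{\beta-\alpha}S_\alpha(f,N),\qquad1\leq\alpha<\beta.\tag{6}$$

**Theorem 3** ([1, Theorem 3])**.** *Let $\tau,\omega,q$ be rational with $1\leq\omega<\tau$ and $0<q<1$.*

1) *If $f\in\ell^\tau_\mu$ and $\omega>\Psi(f)$, then $f\in\ell^\omega_\mu$.*
2) *If $\mathsf N_{\ell,\omega}(m)=f$, then $\mathsf N_{\ell,\tau}(m)=f$.*
3) *There is an $\ell^\tau_\mu$-computable sequence $(f_n)_{n\in\mathbb N}\subset\ell^\omega_\mu$ for which $\{n\mid\|f_n\|_\omega<q\}$ is not the domain of a $\mu$-recursive function. The sequence of norms $(\|f_n\|_\omega)_{n\in\mathbb N}$ is not $\mathbb R_\mu$-computable, and $(f_n)_{n\in\mathbb N}$ is not $\ell^\omega_\mu$-computable.*

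*Moreover, $\mathsf N_{\ell,\tau|\omega}\prec_{\mathrm T}\mathsf N_{\ell,\omega}$ and, with implementations as in (1), $\mathsf N_{\ell,\tau|\omega}\prec_\mu\mathsf N_{\ell,\omega}$.*

*Proof (Theorem 3).*

*Statement 1.* Choose a rational $\sigma\in[1,\omega)$ and $c\in\mathbb N$ with $S_\sigma(f,0)<2^c$. Let $\nu$ be a $\tau$-modulus of $f$, and let $r\geq\tau/(\omega-\sigma)$ be an integer. For $k\geq\nu(r(M+c))$, we have $|f(k)|^\tau<2^{-r(M+c)}$ and thus $|f(k)|^{\omega-\sigma}\leq2^{-(M+c)}$. By (6), $M\mapsto\nu(r(M+c))$ is an $\omega$-modulus.

*Statement 2.* If $\nu$ is an $\omega$-modulus, then $|f(k)|<1$ for $k\geq\nu(M)$. By (6), $\nu$ is a $\tau$-modulus.

*Statement 3.* Define

$$f_n:=\sum_{t\geq1}H(n,t)\,t^{-1/\omega}\,\mathbb 1_{\{t,\ldots,2t-1\}}.$$

Only $t\leq k$ can contribute to $f_n(k)$, so the entries are uniformly computable. Each $f_n$ has finite support and hence lies in $\ell^\omega_\mu$. By (3), $\|f_n\|_\omega=\mathbb 1_{\mathcal K}(n)$. A contributing $t$ also exceeds $k/2$, so $|f_n(k)|\leq(2/k)^{1/\omega}$ for $k\geq1$. Now (6) yields

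$$S_\tau(f_n,N)\leq(2/N)^{(\tau-\omega)/\omega}.$$

For an integer $r\geq\omega/(\tau-\omega)$, the function $M\mapsto2^{1+r(M+1)}$ is therefore a $\tau$-modulus of every $f_n$. Finally, $\{n\mid\|f_n\|_\omega<q\}=\mathbb N\setminus\mathcal K$.

From (4) onward, the proof of Theorem 1 uses only this identity, the computability of the sequence at order $\tau$, Statement 2, and the computability of the norm from realizers. It thus gives the remaining assertions verbatim. $\square$

**Theorem 4** ([1, Theorem 4], with $\Pi_2$ in place of $\Sigma_2$ and a cutoff at one)**.**

1) *If $(f_n)_{n\in\mathbb N}$ is $\ell^\infty_\mu$-computable and every $\Psi(f_n)$ is finite, then $(\Psi(f_n))_{n\in\mathbb N}$ is $\Pi_2$-computable.*
2) *If $(x_n)_{n\in\mathbb N}$ is $\Pi_2$-computable and $\tau>1$ is rational, then some $\ell^\infty_\mu$-computable sequence satisfies $\Psi(f_n)=\max\{1,\min\{x_n,\tau\}\}$ for all $n$.*

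*Proof (Theorem 4).*

*Statement 1.* Let $d_{n,k}$ be the finite number of indices $l$ with $|f_n(l)|>2^{-k}$. For $p\geq1$,

$$\sum_{k\geq0}d_{n,k}2^{-kp}=\sum_{l\geq0}\ \sum_{k\geq0:\ 2^{-k}<|f_n(l)|}2^{-kp}.$$

For all but finitely many $l$, we have $|f_n(l)|\leq1$. The inner geometric sum then lies between $2^{-p}|f_n(l)|^p$ and $2|f_n(l)|^p$. So the left-hand side is finite exactly if $S_p(f_n,0)$ is.

To obtain a computable count, put $\chi(u):=\min\{1,\max\{0,u-1\}\}$ and

$$c_{n,k}:=2^k+\sum_{l\geq0}\chi\big(2^k|f_n(l)|\big),\qquad k\geq1.$$

If $\nu_n$ is the given $\infty$-modulus of $f_n$, all terms with $l\geq\nu_n(k)$ vanish. Thus $c_{n,k}$ is uniformly computable. Moreover, $d_{n,k-1}\leq c_{n,k}-2^k\leq d_{n,k}$. For $p>1$, it follows that $S_p(f_n,0)$ is finite exactly if $\sum_kc_{n,k}2^{-kp}$ is. Since $c_{n,k}\geq2^k$, the root test with $s=-p$ gives

$$\Psi(f_n)=\limsup_{k\to\infty}\frac{\log_2c_{n,k}}{k}.$$

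Rational approximation of the $k$th term within $2^{-k}$ finishes the argument.

*Statement 2.* Write $x_n=\limsup_kr_{n,k}$ as in Definition 1, and put $s_{n,k}:=\max\{1,\min\{r_{n,k},\tau\}\}$. Let $f_n$ consist of consecutive blocks, where block $k\geq1$ has $2^{\lceil ks_{n,k}\rceil}$ entries equal to $2^{-k}$. The entries are uniformly computable, and the total length of the first $M+1$ blocks is a uniformly computable $\infty$-modulus. We have

$$S_p(f_n,0)=\sum_{k\geq1}2^{\lceil ks_{n,k}\rceil-kp}.$$

The root test gives $\Psi(f_n)=\limsup_ks_{n,k}=\max\{1,\min\{x_n,\tau\}\}$. $\square$

The change of class is forced as in Remark 2. The cutoff is forced because $\Psi\geq1$ by definition.

## VI. CONCLUSION

The hierarchy of [1] for the Wiener algebra follows from one tail estimate and the halting problem. Applied to a single function with spare smoothness, the estimate shows that a realizer of higher order exists. Applied to a bounded sequence, it gives realizers of every lower order uniformly, even when the norms of the sequence encode the halting set. For a digital twin, this means that tail information of order $\omega$ suffices to verify a bound $\|f\|^\sim_\omega<q$, while tail information of any fixed smaller order does not.
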